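# Finite-time Global Convergence of Actor-Critic with a Learned Evolving Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned intrinsic rewards are added to actor-critic methods to make them explore. The existing finite-time analysis of this combination assumes sufficient exploration and concludes only stationarity. We prove that a learned, evolving reward can replace the exploration assumption and yield global optimality, with arbitrary function approximation.

The reward comes from a matching game. In a group of $n$ episodes, a scorer matches each next state to the state-action pair that produced it, and each transition is paid its contribution to the number of correct matches. We bound the suboptimality of the resulting algorithm by its intrinsic return, an optimization term, and the **on-policy** errors of two supervised learners. The result needs no distribution mismatch coefficient, confidence set or policy cover, and the scorer may change arbitrarily fast.

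The intrinsic-return term is at most $HC/n$, where $H$ is the horizon and $C$ is the pushforward coverability. This gives polynomial sample complexity for Block MDPs and for low-rank MDPs with unknown features. The underlying inequality is optimal up to $O(\sqrt H)$ among task-independent intrinsic rewards that are continuous in the policy, and no static task-independent reward satisfies such an inequality.

## 1 Introduction

Actor-critic methods improve a policy from its own recent experience. They work with any function approximator, but they learn nothing about states that the policy does not visit. Practitioners respond by adding an intrinsic reward that is learned alongside the policy (Pathak et al., 2017; Burda et al., 2019).

Hu, Chen and Huang (2025) formalized this practice as actor-critic with an evolving reward, and asked how quickly the reward may change without destroying convergence. They treat the change as a disturbance, assume sufficient exploration, and aim at a stationary point. This leaves open whether the evolving reward does the job for which it was added. Existing global guarantees obtain exploration in other ways:

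- **Coverage Assumptions:** The data are assumed to cover an optimal policy, or the critic is assumed to be accurate under that policy's distribution (Kakade and Langford, 2002; Agarwal et al., 2021).
- **Uncertainty Bonuses:** The algorithm bounds its error at unvisited states through counts, Gram matrices or confidence sets (Liu et al., 2023; Tan et al., 2025).
- **Policy Covers:** The algorithm stores many exploratory policies and starts its rollouts from them (Agarwal et al., 2020; Misra et al., 2020; Amortila et al., 2024).

Ordinary supervised learning provides none of these. It promises accuracy only on the distribution that generated its training data. We therefore ask:

> *Can a learned reward make actor-critic globally optimal when everything that is learned is accurate only under the current policy?*

We show that it can. The classical local-to-global inequality is
$$J^*-J(\pi)\le \big\|d^{\pi^*}/d^{\pi}\big\|_\infty\,\Gamma(\pi),$$
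where $d^\pi$ is the state distribution of $\pi$ and $\Gamma(\pi)$ is the one-step improvement available on that distribution. The mismatch coefficient can be exponential in the horizon, or infinite. We construct an intrinsic reward under which the inequality becomes
$$J^*-J(\pi)\le \frac{HC}{n}+n\,\Gamma(\pi).$$
The mismatch coefficient is replaced by the group size $n$, which the user chooses.

The ideal version of our reward is optimistic at states that have never been seen. The algorithm does not need to know its values there, because a local update depends only on the reward along the current policy's trajectories. Along those trajectories the reward can be learned by binary classification.

Our contributions are as follows.

- **Reduction to On-Policy Supervised Learning:** For any rules that train the critic and the reward, we bound global suboptimality in terms of their on-policy errors (Theorem 4.5). The task reward may evolve as well.
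- **Guarantees with Unknown Representations:** Empirical risk minimization on fresh on-policy data gives polynomial sample complexity in Block and low-rank MDPs (Corollary 4.6). We also treat a plain gradient actor (Theorem 4.7).
- **A Sharp Local-to-Global Inequality:** We prove the inequality above (Proposition 4.8). We show that it is essentially optimal and that it requires an evolving reward (Proposition 4.9).

## 2 Related Work

**Finite-time analysis of Policy Gradient Methods.** Local optimality implies global optimality up to a mismatch coefficient (Kakade and Langford, 2002; Agarwal et al., 2021; Bhandari and Russo, 2024). The polynomial rates of Labbi et al. (2026) likewise assume an initial distribution with full support. PC-PG (Agarwal et al., 2020) and ENIAC (Feng et al., 2021) explore through policy covers and uncertainty bonuses. Optimistic NPG (Liu et al., 2023) is on-policy, but needs bonuses that are valid at every state. Kulkarni et al. (2026) and Levy et al. (2026) obtain square-root regret against adversarial costs in tabular MDPs and in linear MDPs with known features.

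**Finite-time analysis of Actor-Critic Methods.** Chen and Zhao (2023) and Hu et al. (2025) study stationarity under an exploration assumption. Tan et al. (2025) prove global guarantees with general function approximation, using optimistic critics and off-policy data. We adopt the arbitrary reward-update rule of Hu et al., but do not use their theorem; Appendix A explains why.

**Exploration with Unknown Representations.** Block and low-rank MDPs are known to be learnable with supervised learning oracles, through policy covers (Misra et al., 2020; Rohatgi and Foster, 2025) or elliptical bonuses on learned features (Uehara et al., 2022; Zhang et al., 2022).

The closest work is Amortila et al. (2024), whose structural parameter we use. They estimate density ratios contrastively, assume that these ratios are realizable for all policies, and build policy covers layer by layer. We run a single current policy, use only its data, and ask the scorer class to contain one correct ranking. Our advance concerns what the algorithm and its learners must do. Our polynomial exponents are much larger than those of the best confidence-based methods.

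## 3 Preliminaries

### 3.1 Markov Decision Process

We consider an episodic MDP with horizon $H\ge2$, disjoint measurable state spaces $\mathcal S_1,\dots,\mathcal S_H$, a fixed initial distribution on $\mathcal S_1$, and a finite action set of size $A$. Write $z=(s,a)$.

From a pair $z$ in layer $h<H$, the next state has an unknown density $p_z(x)$. This density is jointly measurable and is taken with respect to a fixed $\sigma$-finite measure on $\mathcal S_{h+1}$. Put $Pf(z)=\int p_zf$, and $Pf=0$ on layer $H$.

A task reward $r$ is nonnegative, and its sum over the rest of an episode is almost surely at most one, from any starting pair and under any policy. For a Markov policy $\pi$, let $V^\pi$ be its value function, $J(\pi)$ its expected return, and $\nu_h^\pi$ the law of $z_h$. Let $J^*=\sup_\pi J(\pi)$. A discounted problem fits this model after truncation and rescaling.

### 3.2 Actor-Critic Method

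Given a critic $\bar Q_t$ with values in $[0,H]$, we consider two standard actors.

**Conservative actor** (Kakade and Langford, 2002). Let $\Delta_\xi$ be the set of action distributions whose entries are all at least $\xi/A$, where $\xi\in(0,1]$. Starting from the uniform policy, set
$$\pi_{t+1}=(1-\eta)\pi_t+\eta\pi_t^+,\qquad \pi_t^+(\cdot|s)\in\arg\max_{q\in\Delta_\xi}\langle q,\bar Q_t(s,\cdot)\rangle. \tag{1}$$
Thus $\pi_t^+$ is the $\xi$-greedy policy of the critic, and $\pi_t(\cdot|s)\in\Delta_\xi$ for all $t$ and $s$.

**Gradient actor.** For a parameterized policy $\pi_t=\pi_{\theta_t}$ and a regularizer $\Omega$, draw one fresh episode and set
$$\theta_{t+1}=\theta_t+\eta\Big(\sum_{h=1}^H\bar Q_t(z_h)\nabla\log\pi_{\theta_t}(a_h|s_h)-\nabla\Omega(\theta_t)\Big). \tag{2}$$
For this actor we take $\xi=0$ in all definitions below.

### 3.3 Actor-Critic with a Learned Evolving Reward

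The reward parameter is a *scorer*: a measurable real function $\varphi(z,x)$ of a state-action pair and a next state.

**The reward.** Run a group of $n\ge2$ independent episodes of $\pi$, indexed by superscripts. For each $h<H$ and each next state $s_{h+1}^j$, rank the candidates $i=1,\dots,n$ in decreasing order of $\varphi(z_h^i,s_{h+1}^j)$. Break ties by one independent, uniformly random priority order. Episode $i$ receives
$$\hat b_h^i=\mathbf 1\{i\text{ is first for }s_{h+1}^i\}-\#\{j\ne i:\ i\text{ is first and }j\text{ is second for }s_{h+1}^j\}, \tag{3}$$
and $\hat b_H^i=0$. This is the number of correct matches in the group, minus the number after episode $i$ is deleted.

Define
$$b^{\pi,\varphi}(z)=\mathbb E[\hat b_h^1\mid z_h^1=z].$$
Let $Q^{\pi,\varphi}$ be the action-value function of $\pi$ for the reward $r+b^{\pi,\varphi}$. By independence of the episodes and the Markov property, it is the conditional mean of the observed return $\sum_{k\ge h}(r(z_k^1)+\hat b_k^1)$ given $z_h^1$. It is therefore the critic's regression target.

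**The scorer's task.** Draw $z,z'\sim\nu_h^\pi$ independently and $x\sim p_z$. The scorer errs if it ranks $z'$ above $z$ for $x$, and a tie counts as half an error. Let $e_h(\pi,\varphi)$ be its error probability minus the smallest possible one, and put $e(\pi,\varphi)=\sum_{h<H}e_h(\pi,\varphi)$. Two episodes supply one labeled example for every layer.

**Algorithm 1: Actor-Critic with a Learned Evolving Reward**

For $t=0,1,\dots,T-1$:

1. Run $\pi_t$ for one or more groups of $n$ episodes.
2. Obtain $\varphi_t$ from **UpdateReward**.
3. Label the transitions with $r_t+\hat b$, using $\varphi_t$ in (3).
4. Obtain $\widehat Q_t$ from **UpdateCritic**.
5. Clip $\widehat Q_t$ to $[0,H]$ to get $\bar Q_t$, and apply (1) or (2).

Both update rules are arbitrary. The task reward $r_t$ is fixed at the start of iteration $t$ and may depend on the past. A subscript $t$ on a value quantity means that it is computed with $r_t$.

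## 4 Main Results

We first introduce the objects used in the analysis and the assumptions needed for particular consequences. We then state the results and outline the proof.

### 4.1 Assumptions

For $z$ in layer $h<H$, define the *ideal reward*
$$b^\pi(z)=\mathbb E_{z^2,\dots,z^n\sim\nu_h^\pi}\int\Big(p_z-\max_{2\le j\le n}p_{z^j}\Big)_+\ \in[0,1], \tag{4}$$
and set $b^\pi=0$ on layer $H$. It measures the part of $p_z$ that $n-1$ on-policy samples leave uncovered. By Lemma B.3, it is the mean of (3) for a perfect scorer. The algorithm never computes it.

Let $\widetilde Q^\pi,\widetilde V^\pi\in[0,H]$ be the value functions of $\pi$ for the reward $r+b^\pi$. Define the intrinsic return and the on-policy greedy gap by
$$B(\pi)=\sum_h\mathbb E_\pi b^\pi(z_h),\qquad \Gamma(\pi)=\sum_h\mathbb E_\pi\,\mathrm{gap}^\pi(s_h),$$
where
$$\mathrm{gap}^\pi(s)=\max_{q\in\Delta_\xi}\langle q,\widetilde Q^\pi(s,\cdot)\rangle-\widetilde V^\pi(s).$$

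**Assumption 4.1 (Pushforward Coverability).** For each $h<H$ there is a function $\mu_h$ with $\int\mu_h\le C$ such that $p_z\le\mu_h$ almost everywhere for every $z$ in layer $h$.

This assumption concerns only the dynamics. The learner does not know $\mu_h$ and cannot sample from it. For example, a combination lock has $C=2$, although the uniform policy opens it with exponentially small probability.

The next assumption is used only to turn learning errors into sample sizes.

**Assumption 4.2 (Realizability).** The task reward is static, and the learner has finite classes $\mathcal F$ and $\mathcal Q$ with the following properties.

1. **Ranking:** Some $\varphi^*\in\mathcal F$ satisfies $\varphi^*(z,x)>\varphi^*(z',x)$ whenever $p_z(x)>p_{z'}(x)$.
2. **Values:** Members of $\mathcal Q$ take values in $[0,H]$. For each $\pi$, one of them is uniformly within $\epsilon_Q$ of $\widetilde Q^\pi$.

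**Proposition 4.3.** *For every $n\ge2$ and $\epsilon_Q\in(0,1)$, both assumptions hold in the following cases.*

1. ***Block MDPs.*** *An unknown decoder $\phi^*$, from a known finite class $\Phi$, maps each layer to $N$ latent states. Rewards and latent transitions depend on a state only through $\phi^*$, and each latent state emits from an arbitrary unknown distribution on its cell. Then one can take $C=N$ and*
$$\log(|\mathcal F||\mathcal Q|)\le2\log|\Phi|+\mathrm{poly}(H,N,A,\log(1/\epsilon_Q)).$$
2. ***Low-rank MDPs.*** *The reward is known, and the kernel belongs to a known finite class $\mathcal M$ of kernels whose densities span a space of dimension at most $d$ on each layer. Then one can take $C=d$ and*
$$\log(|\mathcal F||\mathcal Q|)\le2\log|\mathcal M|+\mathrm{poly}(H,d,n,1/\epsilon_Q).$$

The last assumption is used only for the gradient actor. Put
$$g_t(\theta)=\sum_h\mathbb E_{\pi_\theta}\big[\widetilde Q_t^{\pi_\theta}(z_h)\nabla\log\pi_\theta(a_h|s_h)\big]-\nabla\Omega(\theta).$$

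**Assumption 4.4 (Policy Class).**

1. **Smoothness:** The functions $\log\pi_\theta$ and $\Omega$ are twice continuously differentiable, with $\|\nabla\log\pi_\theta\|\le L$ and $\|\nabla^2\log\pi_\theta\|\le S$. With $K^2=H^2L^2+HS$, we have $\Omega\ge0$, $\Omega(\theta_0)\le1$ and $\|\nabla^2\Omega\|\le K^2$.
2. **One-step learnability:** For some $\sigma>0$, $\|g_t(\theta)\|\le\sigma$ implies $\Gamma_t(\pi_\theta)\le\epsilon_{\rm app}$.

Part 2 concerns the contextual bandit whose contexts come from $\pi_\theta$ and whose payoffs are $\widetilde Q_t^{\pi_\theta}$. It says that a small gradient means that this bandit is nearly solved. It does not involve the state distribution of an optimal policy.

For example, take a finite state space $\mathcal S$, softmax policies, and $\Omega=\alpha A\sum_s\mathrm{KL}(\mathrm{Unif}\,\|\,\pi_\theta(\cdot|s))$. The $(s,a)$ coordinate of $g_t$ is
$$\Pr\nolimits_{\pi_\theta}(s)\,\pi_\theta(a|s)\big(\widetilde Q(s,a)-\widetilde V(s)\big)+\alpha\big(1-A\pi_\theta(a|s)\big).$$
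Hence Part 2 holds with $\sigma=\alpha$ and $\epsilon_{\rm app}=\alpha A|\mathcal S|$, as in Agarwal et al. (2021).

### 4.2 Main Results

We use the following averages over $t=0,\dots,T-1$.

- **Suboptimality:** $R_T=\frac1T\sum_t\mathbb E[J_t^*-J_t(\pi_t)]$.
- **Intrinsic Return:** $B_T=\frac1T\sum_t\mathbb E B(\pi_t)$.
- **Critic Error:** $W_T=\frac1T\sum_t\mathbb Ew_t$, where $w_t=\sum_h\mathbb E_{\nu_h^{\pi_t}}(\widehat Q_t-Q_t^{\pi_t,\varphi_t})^2$.
- **Scorer Error:** $\mathcal E_T=\frac1T\sum_t\mathbb E\,e(\pi_t,\varphi_t)$.
- **Task Variation:** $\mathcal V_T=\frac1T\sum_t\mathbb Ev_t$, where $v_t=\sup_\pi|J_{t+1}(\pi)-J_t(\pi)|$.

The critic and scorer errors are population excess risks under the current policy. Fix a number $D$ with $H/T+\mathcal V_T\le D\le1$.

**Theorem 4.5.** *Run Algorithm 1 with the conservative actor and $\eta=\sqrt{D/(2nH^3)}$. In every MDP of Section 3.1, and for any rules UpdateReward and UpdateCritic,*
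$$R_T\le B_T+H\xi+3(nH)^{3/2}\sqrt D+\frac{nA}{\xi}\Big(\sqrt{HW_T}+2nH\,\mathcal E_T\Big).$$
*Under Assumption 4.1, $B_T\le HC/n$.*

**Interpretation of Theorem 4.5:**

- **Static Task** ($\mathcal V_T=0$). Take $n\asymp HC/\epsilon$ and $\xi\asymp\epsilon/H$. Then $O(H^7C^3/\epsilon^5)$ actor updates give $R_T\le\epsilon$, provided the two learning errors are polynomially small. The learned functions may be arbitrarily wrong where the policy does not go.
- **Evolving Task** ($\mathcal V_T>0$). The actor tracks the global optimum of the current task. A polynomially small variation per iteration suffices.
- **Speed of the Learned Reward.** No distance between $\varphi_t$ and $\varphi_{t+1}$ appears. The correct ranking is the same for every policy. If it belongs to the comparison class of an online learner, then $T\mathcal E_T$ is at most that learner's expected regret.
- **An Observable Bound.** By Lemma B.3, $B_T$ is within $2n\mathcal E_T$ of the mean intrinsic return paid on fresh groups. It can be monitored without knowing $C$.

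**Corollary 4.6.** *Let $\epsilon\in(0,1)$, and set*
$$n=\lceil5HC/\epsilon\rceil,\qquad \xi=\frac{\epsilon}{5H},\qquad \tau=\frac{\epsilon\xi}{5nA}.$$
*Suppose Assumptions 4.1 and 4.2 hold with $\epsilon_Q\le\tau/(2H)$. At each iteration, fit the scorer by minimizing empirical classification error and the critic by least squares, using only fresh episodes of $\pi_t$. Then the conservative actor achieves $R_T\le\epsilon$ with*
$$\mathrm{poly}(H,A,C,1/\epsilon)\cdot\log(2|\mathcal F||\mathcal Q|)$$
*episodes and polynomially many fits. In particular, the sample complexity is polynomial in both settings of Proposition 4.3.*

The same reward also works with a plain gradient actor.

**Theorem 4.7.** *Run Algorithm 1 with the gradient actor and $\eta=\sqrt D/(2nHK^2)$. Let $G_T=\frac1T\sum_t\mathbb E\|g_t(\theta_t)\|^2$. Under Part 1 of Assumption 4.4,*
$$G_T\le5nH^2K^2\sqrt D+2HL^2W_T+8n^2H^3L^2\mathcal E_T.$$
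*If Part 2 also holds, then*
$$R_T\le B_T+n\epsilon_{\rm app}+G_T/\sigma^2.$$

For a static task, the first bound is the usual $O(1/\sqrt T)$ rate plus learning errors, although the intrinsic reward moves with the policy at every step.

### 4.3 Proof Sketch of the Main Theorem

The full proof is in Appendix C. Its key ingredient is the following statement, which does not refer to any algorithm.

**Proposition 4.8.** *For every $\xi\in[0,1]$ and every policy with $\pi(\cdot|s)\in\Delta_\xi$ at all states,*
$$J^*-J(\pi)\le B(\pi)+H\xi+n\Gamma(\pi).$$

To see why, suppose that $\pi$ acts badly only on a set that it rarely visits. A pair that leads into this set with substantial probability has a transition law that the group does not cover, so it earns a large ideal reward. This reward offsets whatever an optimal policy could gain inside the set.

Given a tolerance $\gamma\in(0,1]$, take $\xi=0$ and $n=\lceil\sqrt{HC/\gamma}\rceil$. Under Assumption 4.1, every policy with $\Gamma(\pi)\le\gamma$ is then $3\sqrt{HC\gamma}$-optimal. The dependence on $C$ and $\gamma$ cannot be improved, even by a reward designer who knows the dynamics.

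**Proposition 4.9.** *Let $A\ge C\ge2$ be integers and $\gamma=2(C-1)/A^2$. There is a finite MDP with $H=2$ that satisfies Assumption 4.1 and has the following property. Replace (4) by any continuous map $\pi\mapsto b^\pi$ from policies to reward functions, and take $\xi=0$. Then some task reward and some policy satisfy*
$$\Gamma(\pi)\le\gamma,\qquad J^*-J(\pi)\ge\tfrac12\sqrt{(C-1)\gamma}.$$
*If the map is constant, the same suboptimality occurs with $\Gamma(\pi)=0$.*

It remains to make $\Gamma$ small while the reward changes.

**Step 1: Bounding the Actor Error.** The ideal reward is the derivative of the best achievable matching accuracy with respect to the occupancy measure. The actor therefore approximately ascends one bounded function, the task return plus this accuracy. The motion of the intrinsic reward is part of the ascent and creates no first-order drift term.

**Step 2: Bounding the Critic Error.** The critic estimates the value of the learned reward, whereas Step 1 needs the value of the ideal reward. We bound their on-policy difference by the scorer's binary classification error.

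**Step 3: Combining the Bounds.** Steps 1 and 2 control the average of $\Gamma$, and Proposition 4.8 converts this into global suboptimality.

## 5 Conclusion

A learned evolving reward reduces exploration to on-policy regression and classification in MDPs of moderate pushforward coverability. The learned reward must be accurate under the current policy, and its speed of change is unrestricted.

Three limitations remain. First, our sample bound is polynomial but large: the proof of Corollary 4.6 gives the exponent $22$ in $1/\epsilon$, apart from the class sizes. Second, independent observation noise does not increase $C$, but temporally correlated distractors and deterministic continuous dynamics can make it large. Third, we do not prove that gradient descent on a neural network solves the supervised problems or satisfies Part 2 of Assumption 4.4.

## Appendix A: Literature Review of Learned Reward Techniques

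Several ingredients of our reward are known.

- Matching a future observation to its context is the task behind contrastive predictive coding (van den Oord et al., 2018). Guo et al. (2021) train a policy and a similarity function on a shared contrastive objective.
- The quantity $\int\max_i p_{z^i}$ is the exponential of the maximal leakage of a channel (Issa et al., 2020).
- Paying each member of a group its marginal contribution is the difference reward of Wolpert and Tumer (2001).
- Hazan et al. (2019) use the derivative of an occupancy functional as a reward, together with a global planning oracle.
- The truncation in the proof of Proposition 4.8 follows the optimism principle of R-max (Brafman and Tennenholtz, 2002).

**Why a bound on reward speed is not enough.** Theorem 4.6 of Hu et al. (2025) implies stationarity whenever the reward parameter moves by $O(1/\sqrt t)$ per step. Its proof evaluates $\sum_t\eta_t^{-2}$ as a multiple of $\sum_t1/t$, although $\eta_t\propto1/\sqrt t$. The conclusion fails in general, as the following example shows.

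Take one state, a constant critic feature, no entropy regularization, and four actions $a\in\{(\pm1,0),(0,\pm1)\}$. With $u_\theta=(\cos\theta,\sin\theta)$, let
$$\pi_\theta(a)=\tfrac14\big(1+\tfrac12\langle a,u_\theta\rangle\big),\qquad r_\varphi(a)=\langle a,u_\varphi\rangle.$$
The objective is proportional to $\cos(\theta-\varphi)$, and the critic has no approximation error. Their projected critic ensures $|\theta_{t+1}-\theta_t|\le c/\sqrt t$ for some constant $c$.

Set $\varphi_{t+1}=\varphi_t+2c/\sqrt t$. The angle $\varphi_t-\theta_t$ then advances by between $c/\sqrt t$ and $3c/\sqrt t$ at each step. Its squared sine exceeds $1/2$ on a constant fraction of $[T/2,T)$, so the mean squared gradient does not vanish. Our proof uses the potential in Lemma B.2 in place of a speed bound.

## Appendix B: Preliminary Lemmas

**Lemma B.1.** *For every policy $\pi$, every $z$ in a layer $h<H$, and every measurable $f:\mathcal S_{h+1}\to[0,1]$,*
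$$Pf(z)\le b^\pi(z)+(n-1)\,\mathbb E_\pi f(s_{h+1}).$$
*Under Assumption 4.1, $B(\pi)\le HC/n$.*

Put $M(z^1,\dots,z^k)=\int\max_{i\le k}p_{z^i}$. With independent $z_h^i\sim\nu_h^\pi$, define
$$\Psi(\pi)=J(\pi)+\frac1n\sum_{h<H}\mathbb E\,M(z_h^1,\dots,z_h^n).$$
Since $M(z^1,\dots,z^n)\le n$, we have $0\le\Psi\le H$.

**Lemma B.2.** *Consider either of the following paths:*

- *$\pi_u=(1-u)\pi+u\pi'$ for $u\in[0,1]$, with $\kappa=2H$;*
- *$\pi_u=\pi_{\theta+uv}$ for a unit vector $v$, under Part 1 of Assumption 4.4, with $\kappa=K$.*

*Writing a dot for the derivative in $u$, we have*
$$\frac{d}{du}\Psi(\pi_u)=\sum_h\mathbb E_{\pi_u}\big\langle\dot\pi_u(\cdot|s_h),\widetilde Q^{\pi_u}(s_h,\cdot)\big\rangle,\qquad \Big|\frac{d^2}{du^2}\Psi(\pi_u)\Big|\le nH\kappa^2.$$

**Lemma B.3.** *For every $\pi$, $\varphi$ and $h<H$,*
$$\mathbb E_{\nu_h^\pi}\big|b^{\pi,\varphi}-b^\pi\big|\le2(n-1)\,e_h(\pi,\varphi).$$

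## Appendix C: Proof of Main Theorem

Write $\widetilde Q_t=\widetilde Q_t^{\pi_t}$ and
$$\delta_t=\sum_h\mathbb E_{\nu_h^{\pi_t}}|\bar Q_t-\widetilde Q_t|.$$
Only the task reward makes $\Psi_t$ depend on $t$, so $|\Psi_{t+1}(\pi)-\Psi_t(\pi)|\le v_t$ for every $\pi$.

### C.1 Step 1: Bounding the Actor Error

**Theorem C.1 (Actor Update).** *With the step size of Theorem 4.5, the conservative actor satisfies*
$$\frac1T\sum_t\mathbb E\,\Gamma_t(\pi_t)\le3\sqrt{nH^3D}+\frac A\xi\cdot\frac1T\sum_t\mathbb E\delta_t.$$
*With the step size of Theorem 4.7 and under Part 1 of Assumption 4.4, the gradient actor satisfies*
$$G_T\le5nH^2K^2\sqrt D+\frac{L^2}T\sum_t\mathbb E\delta_t^2.$$

*Proof.* **Conservative actor.** Fix a state $s$, and let $q^*\in\Delta_\xi$ maximize $\langle q,\widetilde Q_t(s,\cdot)\rangle$. We suppress $s$ in inner products. Since $\pi_t^+$ is a maximizer for $\bar Q_t$,
$$\langle q^*-\pi_t^+,\widetilde Q_t\rangle\le\langle q^*-\pi_t^+,\widetilde Q_t-\bar Q_t\rangle\le\sum_a|\widetilde Q_t-\bar Q_t|(s,a)\le\frac A\xi\big\langle\pi_t,|\widetilde Q_t-\bar Q_t|\big\rangle.$$
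Taking expectations under $\pi_t$ and summing over layers gives
$$\sum_h\mathbb E_{\pi_t}\langle\pi_t^+-\pi_t,\widetilde Q_t\rangle\ge\Gamma_t(\pi_t)-\frac A\xi\delta_t.$$
By Lemma B.2 and Taylor's theorem,
$$\Psi_{t+1}(\pi_{t+1})\ge\Psi_t(\pi_t)+\eta\Big(\Gamma_t(\pi_t)-\frac A\xi\delta_t\Big)-2nH^3\eta^2-v_t.$$
Sum over $t$ and use $0\le\Psi_t\le H$. This gives
$$\frac1T\sum_t\mathbb E\Big[\Gamma_t(\pi_t)-\frac A\xi\delta_t\Big]\le\frac D\eta+2nH^3\eta=2\sqrt{2nH^3D}\le3\sqrt{nH^3D}.$$

**Gradient actor.** Let $U_t(\theta)=\Psi_t(\pi_\theta)-\Omega(\theta)$. By Lemma B.2, $\nabla U_t=g_t$, and $U_t$ is $\lambda$-smooth with $\lambda=2nHK^2$.

Condition on everything before the fresh episode in (2), and write $g=g_t(\theta_t)$. The update direction has mean $g+\zeta$ with $\|\zeta\|\le L\delta_t$. Its variance is at most $(H^2L)^2\le H^2K^2$. Since $\lambda\eta=\sqrt D\le1$,
$$\begin{aligned}
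\mathbb E\,U_t(\theta_{t+1})-U_t(\theta_t)
&\ge\eta\langle g,g+\zeta\rangle-\frac\eta2\|g+\zeta\|^2-\frac{\lambda\eta^2}2H^2K^2\\
&=\frac\eta2\big(\|g\|^2-\|\zeta\|^2\big)-\frac{\lambda\eta^2}2H^2K^2.
\end{aligned}$$
We have $U_{t+1}\ge U_t-v_t$ and $U_T(\theta_T)-U_0(\theta_0)\le H+1\le2H$. Summing over $t$ therefore yields
$$G_T\le\frac{4D}\eta+\lambda\eta H^2K^2+\frac{L^2}T\sum_t\mathbb E\delta_t^2.$$
The first two terms equal $(8nH+H^2)K^2\sqrt D$. This is at most $5nH^2K^2\sqrt D$ because $n,H\ge2$. $\square$

### C.2 Step 2: Bounding the Critic Error

**Theorem C.2 (Critic Update).** *At every iteration,*
$$\delta_t\le\sqrt{Hw_t}+2nH\,e(\pi_t,\varphi_t).$$

*Proof.* The functions $Q^{\pi,\varphi}$ and $\widetilde Q^\pi$ evaluate the same policy, so
$$(Q^{\pi,\varphi}-\widetilde Q^\pi)(z_h)=\mathbb E_\pi\Big[\sum_{k\ge h}(b^{\pi,\varphi}-b^\pi)(z_k)\,\Big|\,z_h\Big].$$
Jensen's inequality and Lemma B.3 give
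$$\sum_h\mathbb E_{\nu_h^\pi}|Q^{\pi,\varphi}-\widetilde Q^\pi|\le2nH\,e(\pi,\varphi). \tag{5}$$
Because $\widetilde Q_t\in[0,H]$, clipping does not increase the distance to it. Hence
$$|\bar Q_t-\widetilde Q_t|\le|\widehat Q_t-Q_t^{\pi_t,\varphi_t}|+|Q_t^{\pi_t,\varphi_t}-\widetilde Q_t|.$$
Apply Cauchy–Schwarz to the first term and (5) to the second. $\square$

### C.3 Step 3: Combining the Bounds

**Proof of Theorem 4.5.** Apply Proposition 4.8 at each iteration and average:
$$R_T\le B_T+H\xi+\frac nT\sum_t\mathbb E\,\Gamma_t(\pi_t).$$
Theorem C.2 and Jensen's inequality give
$$\frac1T\sum_t\mathbb E\delta_t\le\sqrt{HW_T}+2nH\mathcal E_T.$$
Substituting this into Theorem C.1 proves the stated inequality. The bound on $B_T$ follows from Lemma B.1. $\square$

**Proof of Theorem 4.7.** Since $e(\pi_t,\varphi_t)\le H$, Theorem C.2 gives
$$\delta_t^2\le2Hw_t+8n^2H^3e(\pi_t,\varphi_t).$$
Theorem C.1 now yields the bound on $G_T$.

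Suboptimality never exceeds one. Proposition 4.8 and Part 2 of Assumption 4.4 therefore imply
$$J_t^*-J_t(\pi_t)\le B(\pi_t)+n\epsilon_{\rm app}+\mathbf 1\{\|g_t(\theta_t)\|>\sigma\}.$$
Average over $t$ and apply Markov's inequality. $\square$

## Appendix D: Proof of Propositions, Preliminary Lemmas and Corollaries

**Proof of Proposition 4.3.**

*Block MDPs.* Write
$$p_z(x)=\mathsf T_h\big(\phi^*(x)\mid\phi^*(s),a\big)\,o(x),$$
where $o$ integrates to one on each cell. Taking $\mu_h=o$ gives $C=N$.

For a fixed $x$, a correct ranking is obtained by ordering the $NA$ latent pairs according to $\mathsf T_h(\phi^*(x)\mid\cdot)$. Let $\mathcal F$ contain, for each $\phi\in\Phi$, all tables indexed by $(h,\phi(s),a,\phi(x))$ with entries in $\{1,\dots,NA\}$. Then $|\mathcal F|\le|\Phi|(NA)^{HN^2A}$.

Both $b^\pi(z)$ and $P\widetilde V^\pi(z)$ depend on $z$ only through $p_z$. Thus $\widetilde Q^\pi$ is a table indexed by $(h,\phi^*(s),a)$, even when $\pi$ depends on the full observation. Rounding its entries gives a class with $|\mathcal Q|\le|\Phi|(1+H/\epsilon_Q)^{HNA}$.

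*Low-rank MDPs.* Fix a layer. The closure of $\{p_z\}$ in $L^1$ is a compact set of densities in a space of dimension at most $d$. Choose a basis from this set with maximal absolute determinant (Awerbuch and Kleinberg, 2008). By Cramer's rule, every $p_z$ has coefficients in $[-1,1]$ in this basis. The sum of the basis densities therefore dominates every $p_z$, which gives $C=d$.

Take $\mathcal F$ to be the set of candidate densities. To construct $\mathcal Q$, fix a candidate kernel and a layer, and put $\delta=\epsilon_Q/3$. We cover the two unknown terms of $\widetilde Q^\pi=r+b^\pi+P\widetilde V^\pi$ as $\pi$ varies.

The map $p\mapsto\int p\widetilde V^\pi$ is a linear functional of norm at most $H$ on a space of dimension at most $d$. Such functionals have a $\delta$-net of size at most $(3H/\delta)^d$.

For the bonus, let $\mathcal N\subseteq\{p_z\}$ be a $(\delta/n)$-net in $L^1$ with $|\mathcal N|\le(3n/\delta)^d$. The function
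$$\psi(p;q_2,\dots,q_n)=\int\big(p-\max_jq_j\big)_+$$
takes values in $[0,1]$ on densities and is 1-Lipschitz in each argument. Rounding all $n$ arguments to $\mathcal N$ therefore changes (4) by at most $\delta$.

Draw $k=\lceil\log(4|\mathcal N|)/(2\delta^2)\rceil$ independent rounded tuples $(q_2,\dots,q_n)$. By Hoeffding's inequality and a union bound, with positive probability their average of $\psi$ is within $\delta$ of its mean at every $p\in\mathcal N$. Hence a family of at most $|\mathcal N|^{nk}$ functions approximates every $b^\pi$ uniformly within $2\delta$.

Add the two approximations to $r$, clip to $[0,H]$, and take the product over layers and the union over $\mathcal M$. This gives the required class. $\square$

**Proof of Proposition 4.8.** Let $\pi'$ be any policy and put $\bar\pi=(1-\xi)\pi'+\xi\,\mathrm{Unif}$. Since rewards are nonnegative,
$$J(\bar\pi)\ge(1-\xi)^HJ(\pi')\ge J(\pi')-H\xi.$$
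Define
$$y=V^{\bar\pi}-\widetilde V^\pi,\qquad f=\min\{1,\mathrm{gap}^\pi\},\qquad c_h=(n-1)\sum_{k>h}\mathbb E_\pi f(s_k).$$
We have $f\ge0$ because $\pi(\cdot|s)\in\Delta_\xi$. We also have $y\le1$, because $V^{\bar\pi}\le1$ and $\widetilde V^\pi\ge0$.

The Bellman equations and $\bar\pi(\cdot|s)\in\Delta_\xi$ give
$$\begin{aligned}
y(s)&=\mathbb E_{a\sim\bar\pi(\cdot|s)}\big[Py(s,a)-b^\pi(s,a)\big]+\langle\bar\pi(\cdot|s),\widetilde Q^\pi(s,\cdot)\rangle-\widetilde V^\pi(s)\\
&\le\mathbb E_{a\sim\bar\pi(\cdot|s)}\big[Py(s,a)-b^\pi(s,a)\big]+\mathrm{gap}^\pi(s).
\end{aligned}\tag{6}$$

We claim that $y\le f+c_h$ everywhere on $\mathcal S_h$, and argue by backward induction. On layer $H$, (6) gives $y\le\mathrm{gap}^\pi$. Together with $y\le1$, this proves the claim there.

Suppose the claim holds on layer $h+1$. For every $z$ in layer $h$, Lemma B.1 gives
$$Py(z)-b^\pi(z)\le c_{h+1}+Pf(z)-b^\pi(z)\le c_{h+1}+(n-1)\mathbb E_\pi f(s_{h+1})=c_h.$$
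By (6), $y\le\mathrm{gap}^\pi+c_h$ on layer $h$. Since also $y\le1\le1+c_h$, the claim follows.

Finally, $\mathbb E\widetilde V^\pi(s_1)=J(\pi)+B(\pi)$. Therefore
$$J(\bar\pi)-J(\pi)-B(\pi)=\mathbb E\,y(s_1)\le\mathbb Ef(s_1)+c_1\le n\Gamma(\pi).$$
Take the supremum over $\pi'$. $\square$

**Proof of Proposition 4.9.** Put $q=(C-1)/A$. The first layer is a single root, and the second consists of $A$ rooms and a sink. Action $j$ leads to room $j$ with probability $q$ and otherwise to the sink. Assumption 4.1 holds because $Aq+1-q\le C$.

First take the task reward to be zero. Map each policy $\pi$ to the set of policies that are greedy at every state for the action-value function of $\pi$ under $b^\pi$. This correspondence has nonempty convex values and, by continuity, a closed graph. Kakutani's theorem gives a fixed point $\pi$, whose greedy gap is zero at every state.

Choose $j$ with $\pi(j\mid\text{root})\le1/A$, and then $a$ with $\pi(a\mid\text{room }j)\le1/A$. Let the task reward be one at $(\text{room }j,a)$ and zero elsewhere.

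This raises one action value at the root by at most $q/A$, raises one action value in room $j$ by one, and changes no others. Room $j$ is visited with probability at most $q/A$. Hence $\Gamma(\pi)\le2q/A=\gamma$, while
$$J^*-J(\pi)\ge q-\frac q{A^2}\ge\frac{3q}4\ge\frac12\sqrt{(C-1)\gamma}.$$

If the reward map is constant, backward induction gives a deterministic fixed point. Both selected probabilities can then be taken to be zero, so $\Gamma(\pi)=0$ and $J^*-J(\pi)=q$. $\square$

**Proof of Lemma B.1.** For any $z^2,\dots,z^n$, we have pointwise
$$p_z\le\Big(p_z-\max_{j\ge2}p_{z^j}\Big)_++\sum_{j\ge2}p_{z^j}.$$
Multiply by $f\in[0,1]$, integrate, and average over $z^j\sim\nu_h^\pi$. Since $\mathbb E\,Pf(z^j)=\mathbb E_\pi f(s_{h+1})$, the first claim follows.

At each point, at most one of the $n$ terms $(p_{z^i}-\max_{j\ne i}p_{z^j})_+$ is positive. By exchangeability,
$$n\,\mathbb E_{\nu_h^\pi}b^\pi=\mathbb E\int\sum_i\Big(p_{z^i}-\max_{j\ne i}p_{z^j}\Big)_+\le\mathbb E\int\max_ip_{z^i}\le C.$$
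Sum over $h$. $\square$

**Proof of Lemma B.2.** The trajectory law $\mathbb P_u$ has density $\prod_h\pi_u(a_h|s_h)$ with respect to a fixed finite measure. The first two derivatives of this density are bounded, so we may differentiate under the integral.

On the mixture path, $\dot{\mathbb P}_u$ is a sum of $H$ signed measures of $L^1$ norm at most $2$. Likewise, $\ddot{\mathbb P}_u$ is a sum of $H(H-1)$ signed measures of norm at most $4$. On the parametric path, the score bounds give norms at most $HL$ and $H^2L^2+HS$. In both cases,
$$\|\dot{\mathbb P}_u\|_1\le\kappa,\qquad\|\ddot{\mathbb P}_u\|_1\le\kappa^2.$$
The same bounds hold for each marginal $\nu=\nu_h^{\pi_u}$.

Let
$$X=M(z^1,\dots,z^n)-M(z^2,\dots,z^n)=\int\Big(p_{z^1}-\max_{j\ge2}p_{z^j}\Big)_+\in[0,1].$$
The function $M$ is symmetric, and $\dot\nu$ has total mass zero. Therefore
$$\frac d{du}\,\frac1n\int M\,d\nu^{\otimes n}=\int X\,d\big(\dot\nu\otimes\nu^{\otimes(n-1)}\big)=\int b^{\pi_u}\,d\dot\nu. \tag{7}$$
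Consequently,
$$\frac d{du}\Psi(\pi_u)=\int\sum_k(r+b^{\pi_u})(z_k)\,d\dot{\mathbb P}_u.$$
Expand $\dot{\mathbb P}_u$ by the product rule. In the term that differentiates step $h$, rewards before that step contribute zero, and the remaining rewards integrate to $\widetilde Q^{\pi_u}(z_h)$. This proves the first formula.

Differentiating the middle expression in (7) gives one term containing $\ddot\nu$ and $n-1$ terms containing two factors $\dot\nu$. Each is at most $\kappa^2$ in absolute value. The task return contributes at most $\kappa^2$ more. The total is at most $((H-1)n+1)\kappa^2\le nH\kappa^2$. $\square$

**Proof of Lemma B.3.** Condition on $z^1,\dots,z^n\sim\nu_h^\pi$ and on the priority order, and write $p_i=p_{z^i}$. Define $\ell_{ij}(x)=|p_i(x)-p_j(x)|$ if the scorer ranks the candidate of smaller density above the other at $x$, and $\ell_{ij}(x)=0$ otherwise.

By symmetry, the binary error probability is one half of the expected integral of the lower-ranked candidate's density. Its minimum is $\frac12\mathbb E\int\min\{p_i,p_j\}$. Hence $\mathbb E\int\ell_{ij}=2e_h$. For $\Lambda=\sum_{i<j}\ell_{ij}$, this gives
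$$\mathbb E\int\Lambda=n(n-1)e_h.$$

For a nonempty set $I\subseteq[n]$, let $k_I(x)$ be its first-ranked member at $x$, and put
$$\mathrm{reg}_I(x)=\max_{j\in I}p_j(x)-p_{k_I(x)}(x).$$
If this quantity is positive, it equals one of the $\ell_{ij}(x)$. Thus $0\le\mathrm{reg}_I\le\Lambda$.

The conditional mean number of correct matches within $I$ is $\int p_{k_I(x)}(x)\,dx$. Since (3) is a difference of two such counts, the conditional mean of $\hat b_h^i$ is
$$\int\Big(p_i-\max_{j\ne i}p_j\Big)_+-\int\big(\mathrm{reg}_{[n]}-\mathrm{reg}_{[n]\setminus\{i\}}\big).$$

Fix $x$, and choose one index that maximizes $p_j(x)$. The last integrand vanishes unless $i$ is this index or $k_{[n]}(x)$. Therefore
$$\sum_i\big|\mathrm{reg}_{[n]}-\mathrm{reg}_{[n]\setminus\{i\}}\big|\le2\Lambda.$$
Exchangeability and Jensen's inequality now give
$$\mathbb E_{\nu_h^\pi}|b^{\pi,\varphi}-b^\pi|\le\frac2n\,\mathbb E\int\Lambda=2(n-1)e_h.\qquad\square$$

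**Proof of Corollary 4.6.** We use the following standard consequence of Hoeffding's lemma. For a finite class $\mathcal H$, a loss in $[0,c]$, and $m$ independent samples, empirical risk minimization has expected risk at most the best risk in the class plus $c\sqrt{2\log(2|\mathcal H|)/m}$.

Set
$$T=\Big\lceil\frac{225n^3H^4}{\epsilon^2}\Big\rceil,\qquad D=\frac HT,\qquad m=\Big\lceil\frac{200n^4H^8\log(2|\mathcal F||\mathcal Q|)}{\tau^4}\Big\rceil.$$
Then
$$\omega:=\sqrt{2\log(2|\mathcal F||\mathcal Q|)/m}\le\frac{\tau^2}{10n^2H^4}.$$

At iteration $t$, draw $m$ groups. Use two episodes of each group to fit $\varphi_t$ by minimizing the classification error summed over layers. This loss lies in $[0,H]$, and $\varphi^*$ attains the smallest possible error on every layer. Hence $\mathcal E_T\le H\omega$.

Draw $m$ further groups and label them using $\varphi_t$. Fit $\widehat Q_t\in\mathcal Q$ to the returns of the first episode of each group, with squared loss summed over layers. Returns lie in $[-(n-1)(H-1),H]$, so this loss is at most $n^2H^3$. Its population value exceeds that of the conditional mean by exactly $w_t$.

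We have $|Q^{\pi_t,\varphi_t}-\widetilde Q_t|\le nH$. By Assumption 4.2 and (5), some $Q\in\mathcal Q$ therefore satisfies
$$\sum_h\mathbb E_{\nu_h^{\pi_t}}(Q-Q^{\pi_t,\varphi_t})^2\le2H\epsilon_Q^2+4n^2H^2e(\pi_t,\varphi_t).$$
It follows that
$$W_T\le2H\epsilon_Q^2+5n^2H^3\omega\le\tau^2/H,\qquad 2nH\mathcal E_T\le\tau.$$

Each of the first three terms in Theorem 4.5 is now at most $\epsilon/5$. The last is at most $2nA\tau/\xi=2\epsilon/5$. Thus $R_T\le\epsilon$, using $2mnT$ episodes and $2T$ fits. $\square$
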